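# Iterative Refinement Methods with Polylogarithmic Cost per Local Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study piecewise linear finite element approximations of coercive, second order elliptic problems in $d$ dimensions with bounded measurable coefficients. The meshes are composite meshes with at most $N$ elements, drawn from a nested family of shape regular triangulations. When one element is refined the solution changes everywhere, and an optimal iterative method must visit the whole mesh to find it again. We show that this work can be avoided. For fixed ellipticity constants, an implicit representation of the solution can be kept up to date under refinement, coarsening and changes of the data in $O(\log(N/\varepsilon)\log^{3d+3}(1/\varepsilon))$ operations per element changed. It can be evaluated on any element at no greater cost. Here $\varepsilon$ is the error, relative to the load, in the elementwise $H^1$ norm. The bound is deterministic, holds for every single operation, and depends neither on the number of levels nor on the shapes of the refined regions.

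For symmetric problems with a reliable local error estimator, we deduce that the adaptive method which refines one element at a time, always one whose indicator is nearly the largest, can be run at nearly linear total cost. All operation counts refer to exact arithmetic.

**1. Introduction.** A composite mesh is built by refining a coarse triangulation in a subregion, then in a part of that subregion, and so on. Iterative refinement methods solve the resulting finite element problem through simpler problems on the individual levels. One of their attractions, stressed by Widlund [24], is that an existing model can be improved locally. Only the contribution of the refined region to the stiffness matrix has to be replaced.

The computation of the solution has not shared this locality. A method is called optimal if its number of iterations is bounded independently of the mesh sizes and the number of levels. Each iteration still visits all $N$ elements, even if the mesh differs by one element from a mesh on which the problem has just been solved. In this paper we ask whether the cost of a local change can be made nearly proportional to its size. The solution must then be stored implicitly, since in general all its nodal values change.

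We answer this question affirmatively for linear elements and coercive problems with fixed ellipticity constants. The coefficients need not be continuous or symmetric, and the refined regions are arbitrary nested unions of elements. The basic result is algebraic. The $t$th iterate of the additive multilevel method, started from zero, can be maintained *exactly* under local changes, at a cost polynomial in $t$ and linear in the number of levels. The reason is that the generating function of the iteration can be computed by eliminating one level after another, and the resulting Schur complements have bandwidth $O(t)$ on every level. Since the additive method is optimal, $t=O(\log(1/\varepsilon))$ steps give accuracy $\varepsilon$. We then remove the dependence on the number of levels, at the price of an additional error of order $\varepsilon$ relative to the load.

Composite grid methods were developed by McCormick and his coworkers; see [17]. Convergence rates independent of the number of levels were obtained by Widlund [24] and Dryja and Widlund [10]. We use the additive method of Bramble, Pasciak and Xu [3], in which each level is treated by diagonal scaling. For its optimality, also on locally refined meshes, see [2], [5], [7], [19]. From [24] we take the use of a simple polynomial in the level operators, of overlapping groups of levels, and of the near orthogonality of distant levels. Rüde [21] proposed to confine multilevel relaxation to the places where it is needed.

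The closest earlier work concerns hierarchical factorizations. Owhadi [20] solves symmetric problems with rough coefficients on a fixed quasi-uniform mesh in nearly linear time, using basis functions that are localized on every level. The idea that such functions need only be recomputed near a change of the coefficient belongs to that literature; see also Hellman and Målqvist [13]. Minden, Damle, Ho and Ying [18] update factorizations of integral operators in polylogarithmic time, under assumptions on numerical ranks. For planar graphs with arbitrary weights, Goranci, Henzinger and Peng [12] maintain effective resistances in time $\sqrt N/\varepsilon^2$, up to logarithms. We know of no earlier polylogarithmic bound that covers changes of an arbitrarily graded finite element mesh.

Several of our devices have precedents elsewhere. Many relaxation steps are carried out at once by Leiserson, Rao and Toledo [15]. Truncated power series are used for dynamic graph problems by Sankowski [22], and Riccati recursions in the scale variable by Chou, Willsky and Benveniste [6]. Lazy updating of a slowly changing vector is used in interior point methods; see Dong, Lee and Ye [9].

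Our application is to the maximum strategy of Babuška and Rheinboldt [1]. Optimality of variants of this strategy, in terms of the number of elements, has been established by Diening, Kreuzer and Stevenson [8] and by Li [16]. Bounds on the total work, such as those of [11], rest on bulk marking, which reduces the error by a fixed factor in each step. If elements are refined one at a time, solving on every mesh costs of the order of $N^2$ operations. Under the assumptions of Section 5, we reduce this to $N$ times a power of a logarithm.

Our results concern complexity. The exponents are large, and we make no claim about rounding errors or practical efficiency.

In Section 2, we describe the problems and the additive iteration. In Section 3, we show how the iterates are maintained exactly. In Section 4, we obtain bounds independent of the number of levels. In Section 5, we treat the maximum strategy. In Section 6, we show that in three dimensions, under a standard conjecture of complexity theory, the cost cannot also be polylogarithmic in the ellipticity ratio.

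**2. Composite Meshes and an Additive Iteration.** Let $\Omega\subset R^d$, $d\ge2$, be a bounded Lipschitz polyhedron. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm, $Jv=(v,\nabla v)$ and $\|v\|_1=\|Jv\|$. Let

$$a(u,v)=\int_\Omega \mathbf A\,Ju\cdot Jv\,dx,\qquad f(v)=\int_\Omega F\cdot Jv\,dx ,$$

where $F\in L^2(\Omega)^{d+1}$ and $\mathbf A$ is a measurable matrix function. We assume that

$$|\mathbf A(x)|\le\beta,\qquad a(v,v)\ge\alpha\|v\|_1^2,\quad\forall v\in H_0^1(\Omega), \tag{1}$$

with $\alpha>0$. The forms obtained by integrating only over an element $T$ are denoted by $a_T$ and $f_T$.

Let $\mathcal T_1,\mathcal T_2,\dots$ be conforming, uniformly shape regular triangulations of $\Omega$ by closed simplices. The elements of $\mathcal T_j$ have diameters comparable to $h_j=q^j$, where $q<1$. Each is the union of at least two elements of $\mathcal T_{j+1}$, its children. Regular refinement gives such a family. So does newest vertex bisection of an initial mesh satisfying the matching condition of Stevenson [23]. The constants $c$, $C$ and those implied by $O(\cdot)$ depend only on this family and on $\alpha$ and $\beta$, unless otherwise stated. We assume that bounds for them are known.

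A *composite mesh* is a finite collection $\mathcal D=\mathcal D_1\cup\dots\cup\mathcal D_k$, where $\mathcal D_1=\mathcal T_1$ and $\mathcal D_{j+1}$ consists of all the children of some of the elements of $\mathcal D_j$. The elements without children in $\mathcal D$ are the *leaves*. We put $N=\#\mathcal D$, which is at most twice the number of leaves. No grading condition is imposed, and $k$ can be of the order of $N$.

Let $\Omega_j$ be the interior of the union of $\mathcal D_j$, and let $X_j$ be the set of vertices of the elements of $\mathcal D_j$. With $\phi_{j,x}$ the nodal basis functions of $\mathcal T_j$, we set

$$V_j=\operatorname{span}\{\phi_{j,x}:x\in X_j\cap\Omega_j\},\qquad V=V_1+\dots+V_k .$$

The functions of $V_j$ vanish on all leaves of level less than $j$. The finite element solution $u_h\in V$ is defined by $a(u_h,v)=f(v)$, $\forall v\in V$.

An *update* is one of the following operations:

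- subdividing a leaf;
- removing the children of an element, if they are all leaves;
- changing $\mathbf A$ and $F$ on a leaf in such a way that (1) remains valid.

The new element matrices and load vectors are supplied with the update. A *query* asks for the approximate solution on one leaf. Elements are specified by pointers. We store the parents, the children, and the incidences between the elements and vertices of each level. This information is maintained in $O(1)$ operations per update. We count arithmetic operations, comparisons and pointer operations.

Let $\psi_{j,x}=h_j^{1-d/2}\phi_{j,x}$ for $x\in X_j\cap\Omega_j$. For a coefficient vector $\xi$ with Euclidean norm $|\xi|$, put $\Psi\xi=\sum\xi_{j,x}J\psi_{j,x}$. The following lemma is known in substance. We include a proof since our regions are arbitrary.

**Lemma 1.** *We have $\|\Psi\xi\|\le C|\xi|$. For every $v\in V$ there is a $\xi$ with $Jv=\Psi\xi$ and $|\xi|\le C\|v\|_1$.*

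*Proof:* Let $\mathcal V_j\subset H_0^1(\Omega)$ be the full linear finite element space on $\mathcal T_j$. We use the two standard estimates

$$\Big\|\sum_j v_j\Big\|_1^2\le C\sum_j h_j^{-2}\|v_j\|^2,\qquad \sum_j h_j^{-2}\inf_{w\in\mathcal V_j}\|v-w\|^2\le C\|v\|_1^2,$$

valid for $v_j\in\mathcal V_j$ and $v\in H^1_0(\Omega)$; see [2], [7], [19]. If $v_j=\sum_x\xi_{j,x}\psi_{j,x}$, then $h_j^{-2}\|v_j\|^2$ is comparable to $\sum_x\xi_{j,x}^2$. This gives the first assertion.

Call $T\in\mathcal T_j$ undivided if its children are not in $\mathcal D$. For each vertex $x\in\Omega$ of $\mathcal T_j$, choose an element $T_x\in\mathcal T_j$ containing $x$, undivided if possible. Define $\Pi_jv\in\mathcal V_j$ by giving it at $x$ the value of the $L^2(T_x)$ projection of $v$ onto the affine functions. Then $\Pi_j$ is a projection onto $\mathcal V_j$, uniformly bounded in $L^2$.

A function $v\in V$ is affine on every undivided element, and so $\Pi_jv=v$ there. An element of $\mathcal T_j\setminus\mathcal D_j$ and its parent are both undivided. Hence $v_j=\Pi_jv-\Pi_{j-1}v$, with $\Pi_0=0$, vanishes outside $\Omega_j$ and belongs to $V_j$. The sum of the $v_j$ is $\Pi_kv=v$. The second standard estimate gives $\sum h_j^{-2}\|v_j\|^2\le C\|v\|_1^2$. ∎

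The proof also shows that $V$ contains every continuous function which is affine on the leaves and vanishes on $\partial\Omega$. On a conforming mesh it is therefore the usual finite element space.

Define $A:V\to V'$ and $B:V'\to V$ by

$$Av=a(v,\cdot),\qquad Br=\sum_{j}\sum_{x\in X_j\cap\Omega_j}r(\psi_{j,x})\psi_{j,x}.$$

By Lemma 1, $r(Br)$ is comparable to $\|r\|_{V'}^2$. Thus $(v,w)_B=(B^{-1}v)(w)$ is an inner product whose norm is uniformly equivalent to $\|\cdot\|_1$. Since $(BAv,w)_B=a(v,w)$,

$$\|v-\omega BAv\|_B^2\le(1-c\alpha\omega+C\beta^2\omega^2)\|v\|_B^2 .$$

We fix $\omega>0$ so that this factor is at most $\rho^2<1$. Started from zero, the Richardson iteration $v\mapsto v+\omega B(f-Av)$ produces in $t$ steps

$$u^{(t)}=\sum_{s=1}^t\binom ts\omega^su^{[s]},\qquad u^{[s]}=(-BA)^{s-1}Bf, \tag{2}$$

and

$$\|u^{(t)}-u_h\|_1\le C\rho^t\|u_h\|_1. \tag{3}$$

We also need the iteration restricted to a *window* $W=\{m,\dots,m'\}$ of consecutive levels. We obtain $A_W$ and $f_W$ by integrating only over the leaves whose levels lie in $W$, and $B_W$ by summing only over $j\in W$. Formula (2) then defines $u_W^{[s]}$ and $u_W^{(t)}$. We do not require the restricted iteration to converge.

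**3. The Update Algorithm.** The aim of this section is the following theorem.

**Theorem 1.** *In the setting of Section 2, let $t\ge1$. There is a deterministic data structure of size $O(Nt^{d+1})$, which can be set up in $O(Nt^{2d+2})$ operations, with the following properties. An update on level $\ell$ takes $O(\ell\,t^{3d+2})$ operations. The restrictions to a leaf of level $\ell$ of the functions $u^{[1]},\dots,u^{[t]}$ of the current problem are obtained exactly in $O(\ell\,t^{2d+2})$ operations.*

*In particular, for $0<\varepsilon\le1/2$ and a suitable $t=O(\log(1/\varepsilon))$, the queries return the restrictions of a single function $u^{(t)}\in V$ with $\|u^{(t)}-u_h\|_1\le\varepsilon\|u_h\|_1$.*

We carry out the proof for an arbitrary window $W=\{m,\dots,m'\}$. The factor $\ell$ is then replaced by the number of levels of $W$ that do not exceed $\ell+1$. The theorem is the case where $W$ contains all levels.

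We compute with polynomials in an indeterminate $z$, modulo $z^{t+1}$. A superscript $[s]$ denotes the coefficient of $z^s$. A matrix of the form $1+zM$ is then always invertible, by a finite geometric series. The generating function $U=\sum_{s=1}^tz^su_W^{[s]}$ satisfies

$$U=zB_W(f_W-A_WU). \tag{4}$$

The sum over $j$ in $B_W$ splits the right-hand side as $w_m+\dots+w_{m'}$, where the coefficients of $w_j$ lie in $V_j$.

Let $y_j$ be the vector of values of $w_m+\dots+w_j$ on $X_j$. For $x\in X_j$ let

$$r_j(x)=\sum_T\big(f_T(\phi_{j,x})-a_T(U,\phi_{j,x})\big),$$

where the sum is over the leaves of levels $j,\dots,m'$. We use four further arrays:

- $K_j$ and $g_j$ are the stiffness matrix and load vector, indexed by $X_j$, assembled from the leaves of level $j$ alone;
- $D_j$ is diagonal, with entry $h_j^{2-d}$ on $X_j\cap\Omega_j$ and zero on the rest of $X_j$;
- $I_j$ is the interpolation matrix, $I_j(x,\hat x)=\phi_{j-1,\hat x}(x)$ for $x\in X_j$, $\hat x\in X_{j-1}$.

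We claim that, with $y_{m-1}=0$ and $r_{m'+1}=0$,

$$y_j=I_jy_{j-1}+zD_jr_j,\qquad r_j=g_j-K_jy_j+I_{j+1}^Tr_{j+1}. \tag{5}$$

The first equation follows from (4), because for $x\in\Omega_j$ the function $\phi_{j,x}$ vanishes on the leaves of level less than $j$. For the second, note that $U=w_m+\dots+w_j$ on a leaf of level $j$. On all finer leaves, $\phi_{j,\hat x}=\sum_xI_{j+1}(x,\hat x)\phi_{j+1,x}$.

We now eliminate the levels, starting with the finest. Put $Z_{m'+1}=0$, $e_{m'+1}=0$, and for $j=m',\dots,m$ define

$$S_j=K_j+I_{j+1}^TZ_{j+1}I_{j+1},\qquad b_j=g_j+I_{j+1}^Te_{j+1}, \tag{6}$$

$$Z_j=(1+zS_jD_j)^{-1}S_j,\qquad e_j=(1+zS_jD_j)^{-1}b_j. \tag{7}$$

The data structure consists of the nonzero entries of $S_j$, $Z_j$, $b_j$ and $e_j$, stored by rows. They depend only on the current problem, so no error accumulates over a sequence of updates.

**Lemma 2.** *For $j\in W$,*

$$y_j=I_jy_{j-1}+zD_j\,(e_j-Z_jI_jy_{j-1}). \tag{8}$$

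*Proof:* We show by descending induction that $r_j=e_j-Z_jI_jy_{j-1}$. If this holds for $j+1$, then (5) and (6) give $r_j=b_j-S_jy_j$. Inserting the first equation of (5), we obtain $(1+zS_jD_j)r_j=b_j-S_jI_jy_{j-1}$, which is the assertion for $j$. Equation (8) now follows from (5). ∎

Elimination usually fills in the matrices. To see why it does not do so here, let $\delta_j$ be the distance in the graph formed by the edges of the elements of $\mathcal D_j$. The distance to an element is the least distance to one of its vertices. By a volume argument, only $O((n+1)^d)$ vertices and elements lie within distance $n$ of a given one. They can be listed in as many operations by a breadth first search. We write $\hat T$ for the parent of $T$.

**Lemma 3.** *Let $T,T'\in\mathcal D_j$, and let $I_j(x,\hat x)\ne0$ and $I_j(x',\hat x')\ne0$. Then*

$$\delta_{j-1}(\hat x,\hat x')\le\max(1,\delta_j(x,x')),\quad \delta_{j-1}(\hat x,\hat T)\le\delta_j(x,T),\quad \delta_{j-1}(\hat T,\hat T')\le\delta_j(T,T').$$

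*Proof:* Call a sequence in $\mathcal D_j$ a chain if consecutive elements intersect. By conformity they then share a vertex. For $n\ge1$, we have $\delta_j(x,x')\le n$ if and only if there is a chain $T_1,\dots,T_n$ with $x\in T_1$ and $x'\in T_n$. For $n\ge0$, we have $\delta_j(x,T)\le n$ if and only if there is a chain of $n+1$ elements which starts with $T$ and ends with an element containing $x$. Likewise, $\delta_j(T,T')\le n$ corresponds to a chain of $n+2$ elements from $T$ to $T'$.

The parents of a chain form a chain in $\mathcal D_{j-1}$. Moreover, $\hat x$ is a vertex of the parent of every element containing $x$, and similarly for $\hat x'$. The three inequalities follow. ∎

The recursion (6), (7) makes sense if an arbitrary element matrix and vector are attached to each element of $\mathcal D_j$, leaf or not, and if $D_j$ is any diagonal matrix. We allow this in the next lemma. The *inputs* of an element are its matrix, its vector, and the entries of $D_j$ at its vertices.

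**Lemma 4.** *(a) The entries $S_j^{[s]}(x,x')$ and $Z_j^{[s]}(x,x')$ vanish if $\delta_j(x,x')>s+1$.*

*(b) Suppose that the inputs of one element $T_\ell\in\mathcal D_\ell$ are changed, and let $T_j$, $j<\ell$, be its ancestors. Then nothing changes on the levels $j>\ell$. For $j\le\ell$, row $x$ of $S_j^{[s]}$, $Z_j^{[s]}$, $b_j^{[s]}$ or $e_j^{[s]}$ can change only if $\delta_j(x,T_j)\le s$.*

*Proof:* We use descending induction on $j$. The matrix $K_j$ couples only vertices at distance at most one, and $K_\ell$ and $g_\ell$ change only at the vertices of $T_\ell$. By (6) and Lemma 3, both assertions for $S_j$ and $b_j$ therefore follow from those for $Z_{j+1}$ and $e_{j+1}$.

Now expand (7). With $x_0=x$, an entry in row $x$ of $Z_j^{[s]}$ is a signed sum of products

$$S_j^{[s_1]}(x_0,x_1)D_j(x_1)\cdots S_j^{[s_n]}(x_{n-1},x_n)D_j(x_n)\,S_j^{[s_0]}(x_n,x'),\qquad s_0+\sum_{i=1}^n(s_i+1)=s .$$

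For $e_j^{[s]}$, the last factor is replaced by $b_j^{[s_0]}(x_n)$. If the displayed product is nonzero, then $\delta_j(x,x')\le\sum_{i=1}^n(s_i+1)+s_0+1=s+1$. This proves (a).

If a product changes, consider its first factor that changes. The preceding factors are nonzero, since otherwise the product would vanish both before and after the change. Let $x_i$ be the row index of that factor. By (a), $\delta_j(x,x_i)\le(s_1+1)+\dots+(s_i+1)$. If the factor is $D_j(x_i)$, then $j=\ell$ and $x_i\in T_\ell$. Otherwise it is a coefficient of $S_j$ or $b_j$ of some order $\sigma$, and $\delta_j(x_i,T_j)\le\sigma$. In either case the distances add up to at most $s$. ∎

We can now complete the proof of Theorem 1.

*Setup.* By Lemma 4(a), a row of $S_j$ or $Z_j$ contains $O(t^{d+1})$ numbers. A row of $S_j$ and an entry of $b_j$ are obtained from (6) in $O(t^{d+1})$ operations. From (7),

$$Z_j=S_j-zZ_jD_jS_j,\qquad e_j=b_j-zZ_jD_jb_j .$$

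Given $S_j$ and $b_j$, these formulas determine row $x$ of $Z_j$ and $e_j$, one power of $z$ after another, without reference to the other rows of $Z_j$. There are $O(t^2)$ products of a row having $O(t^d)$ entries with a matrix having $O(t^d)$ entries per row. One row thus costs $O(t^{2d+2})$ operations.

*Updates.* After the inputs of one element have been changed, Lemma 4(b) identifies $O(t^d)$ rows on its own and on each coarser level. We recompute them, proceeding from fine to coarse, in $O(t^{3d+2})$ operations per level. This handles a change of the data.

To subdivide a leaf $T$ of level $\ell$, we first add its children with zero matrices and vectors, and put $D_{\ell+1}=0$ at the new vertices. A new vertex belongs to no element of $\mathcal D_{\ell+1}$ that has children, so its column in $I_{\ell+2}$ vanishes. The stored arrays of level $\ell+1$ are therefore only extended by zeros, and the others do not change. We then give $T$ and its children their correct inputs, one element at a time. Coarsening consists of the same steps in reverse order.

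*Queries.* Define the *state* of an element $T\in\mathcal D_j$ as the list

$$Y_T=\big(y_j^{[s]}(x):\ 1\le s\le t,\ \delta_j(x,T)\le t-s\big)$$

of $O(t^{d+1})$ numbers; note that $y_j^{[0]}=0$. By (8), $y_j^{[s]}(x)$ is computed from $(I_jy_{j-1}^{[s]})(x)$, from $e_j^{[s-1]}(x)$, and from the products

$$Z_j^{[\sigma]}(x,x')\,(I_jy_{j-1}^{[s']})(x'),\qquad \sigma+s'=s-1 .$$

If $\delta_j(x,T)\le t-s$, then only vertices with $\delta_j(x',T)\le t-s+\sigma+1=t-s'$ contribute. By Lemma 3, all the values of $y_{j-1}$ that are needed belong to $Y_{\hat T}$. Hence

$$Y_T=\Phi_T(Y_{\hat T}), \tag{9}$$

where the affine map $\Phi_T$ involves only the rows of $I_j$, $D_j$, $Z_j$ and $e_j$ within distance $t$ of $T$. It can be applied, or assembled as a matrix and a vector, in $O(t^{2d+2})$ operations. On level $m$ its argument is zero.

To answer a query, we apply (9) along the ancestors of the leaf, beginning on level $m$. The state of the leaf contains the vertex values of all the $u_W^{[s]}$ on it. The last assertion of the theorem follows from (2) and (3). ∎

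**4. Bounds Independent of the Number of Levels.** Theorem 1 is satisfactory when $k=O(\log N)$, but it gives no gain on a mesh which is graded toward a point through a number of levels comparable to $N$. The finest levels cannot simply be discarded, since $F$ may be concentrated there. We use overlapping windows instead. For a function which is affine on each leaf, but possibly discontinuous, $J$ is applied leaf by leaf.

**Theorem 2.** *In the setting of Section 2, let $0<\varepsilon\le1/2$, and let a number $\bar N$ be given such that $N\le\bar N$ at all times. There is a deterministic data structure of size $O(N\log^{d+1}(1/\varepsilon))$, which can be set up in $O(N\log^{2d+2}(1/\varepsilon))$ operations, for which every update and every query take*

$$O\big(\log(\bar N/\varepsilon)\log^{3d+3}(1/\varepsilon)\big)\quad\text{and}\quad O\big(\log(\bar N/\varepsilon)\log^{2d+3}(1/\varepsilon)\big)$$

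*operations, respectively. The queries return the restrictions of a function $\tilde u$, affine on each leaf but possibly discontinuous, with*

$$\|J\tilde u-Ju_h\|\le\varepsilon\|F\| .$$

*The constants are independent of $k$ and of the regions $\Omega_j$.*

For a fixed tolerance, each operation thus costs $O(\log\bar N)$.

Let $\chi_\ell$ denote multiplication by the characteristic function of the union of the leaves of level $\ell$. Let $\pi_j$ be the projection onto the coefficients $\xi_{j,x}$ of level $j$. For a set $W$ of levels, $\chi_W$ and $\pi_W$ are the corresponding sums. The block $\chi_\ell\Psi\pi_j$ vanishes for $\ell<j$. The next lemma takes the place of the strengthened Cauchy inequality of [24]. It requires no smoothness of the coefficients or of the regions.

**Lemma 5.** *Let $\tilde\Psi=\sum_{0\le\ell-j\le p}\chi_\ell\Psi\pi_j$. Then $\|\Psi-\tilde\Psi\|\le C\bar N^{1/2}q^{dp/2}$.*

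*Proof:* The function $\Psi\pi_j\xi$ is bounded pointwise by $Ch_j^{-d/2}|\xi|$. The leaves of level $\ell$ have total volume at most $C\bar Nh_\ell^d$. Hence $\|\chi_\ell\Psi\pi_j\|\le C\bar N^{1/2}q^{d(\ell-j)/2}$. The blocks with a fixed value of $\ell-j$ act on mutually orthogonal subspaces and have mutually orthogonal ranges. Their sum therefore satisfies the same bound. It remains to sum over $\ell-j>p$. ∎

We turn to the proof of the theorem. The integers $t$ and $p$ will be chosen below. Put $L=2tp$, and define the *cores* and the windows by

$$W_i^0=\{(i-1)L+1,\dots,iL\},\qquad W_i=W_{i-1}^0\cup W_i^0\cup W_{i+1}^0,\qquad i\ge1,$$

with $W_0^0$ empty. We maintain the structure of Section 3 for each window, and we let $\tilde u=u_{W_i}^{(t)}$ on the leaves whose levels lie in $W_i^0$. Each level belongs to at most three windows, and an update changes inputs on at most two levels. An update therefore costs $O(Lt^{3d+2})$ operations and a query $O(Lt^{2d+2})$. The storage and the setup cost are of the same order as in Theorem 1.

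To estimate the error, define for an operator $\Xi$ from coefficient vectors to $L^2(\Omega)^{d+1}$

$$\Theta(\Xi)=\sum_{s=1}^t\binom ts\omega^s(-\Xi\,\Xi^*\mathbf A)^{s-1}\Xi\,\Xi^* .$$

Put $\Psi_W=\chi_W\Psi\pi_W$ and $\tilde\Psi_W=\chi_W\tilde\Psi\pi_W$. For a functional $r(v)=\int\chi_WG\cdot Jv\,dx$, the definition of $B_W$ gives $\chi_WJB_Wr=\Psi_W\Psi_W^*G$. Since $\mathbf A$ commutes with $\chi_W$, it follows from (2) that

$$Ju^{(t)}=\Theta(\Psi)F,\qquad \chi_WJu_W^{(t)}=\Theta(\Psi_W)F .$$

Let $\gamma$ be the bound of Lemma 5, and assume that $\gamma\le1$. By Lemma 1, the operators $\Psi,\tilde\Psi,\Psi_W,\tilde\Psi_W$ are uniformly bounded. Replacing the factors one at a time, we find a constant $C_1\ge1$ such that

$$\|\Theta(\Psi)-\Theta(\tilde\Psi)\|\le C_1^t\gamma,\qquad \|\Theta(\Psi_W)-\Theta(\tilde\Psi_W)\|\le C_1^t\gamma . \tag{10}$$

Each term of $\Theta(\tilde\Psi)$ has at most $2t$ factors $\tilde\Psi$ or $\tilde\Psi^*$. Each of them changes the level by at most $p$, and $\mathbf A$ does not change it. A nonzero product of blocks which ends in $W_i^0$ thus involves only levels in $W_i$. Consequently $\chi_{W_i^0}\Theta(\tilde\Psi)=\chi_{W_i^0}\Theta(\tilde\Psi_{W_i})$, and

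$$J\tilde u-\Theta(\tilde\Psi)F=\sum_i\chi_{W_i^0}\big(\Theta(\Psi_{W_i})-\Theta(\tilde\Psi_{W_i})\big)\chi_{W_i}F .$$

The terms of this sum are orthogonal, and $\sum_i\|\chi_{W_i}F\|^2\le3\|F\|^2$. Using (10), (3) and $\|u_h\|_1\le\|F\|/\alpha$, we obtain

$$\|J\tilde u-Ju_h\|\le\big((1+\sqrt3)\,C_1^t\gamma+C\rho^t\big)\|F\| .$$

We first choose $t=O(\log(1/\varepsilon))$ so that the second term in the parentheses is at most $\varepsilon/2$. We then choose $p=O(\log(\bar N/\varepsilon))$ so that the same is true of the first. This also ensures that $\gamma\le1$, and it gives the stated costs. ∎

**5. Refining One Element at a Time.** An adaptive method must also find out where to refine, and it cannot afford to query every leaf in every step. Let $u\in H^1_0(\Omega)$ be the solution of the continuous problem. In this section we make the following assumptions.

(A1) The form $a$ is symmetric, the data are fixed, and $\|F\|$ is known. An element matrix and load vector can be computed in $O(1)$ operations.

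(A2) A refinement rule subdivides a selected leaf, and possibly further elements, at a cost proportional to the number of subdivisions. In the initial mesh and in those produced by the rule, the leaves touching a given leaf are bounded in number and can be listed in $O(1)$ operations.

(A3) On these meshes, indicators $\eta_T(v)\ge0$ are defined for all leaves $T$ and all $v$ which are affine on each leaf. The indicator $\eta_T(v)$ depends only on the leaves touching $T$ and on the restrictions of $v$ to them. It can be computed in $O(1)$ operations, and

$$|\eta_T(v)-\eta_T(w)|\le C_\eta\max_{T'\cap T\ne\emptyset}\|v-w\|_{H^1(T')},\qquad a(u-u_h,u-u_h)\le C_\eta\sum_T\eta_T(u_h)^2 .$$

The standard example is newest vertex bisection with conforming closure and the residual estimator. Here the right-hand side is in $L^2$, the diffusion coefficient is Lipschitz on each element of $\mathcal T_1$, and element integrals are counted as $O(1)$ operations; see [4], [23].

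**Theorem 3.** *Assume (A1)–(A3). Let $0<\theta<1$, $0<\lambda_*\le\|F\|$ and $\bar N$ be given. There is a deterministic algorithm which, in every step, applies the refinement rule to a single leaf $T$ satisfying*

$$\eta_T(u_h)\ge\theta\max\Big(\lambda_*,\ \max_{T'}\eta_{T'}(u_h)\Big),$$

*where $u_h$ is the exact finite element solution on the current mesh. It stops only when all $\eta_T(u_h)\le\lambda_*$. As long as the current mesh has $N\le\bar N$ elements, the total work spent is*

$$O\big(N\log^{4d+7}(2\bar N\|F\|/\lambda_*)\big).$$

*The constant depends also on $\theta$ and on the constants in (A1)–(A3).*

The proof rests on the next lemma. It shows that an explicit copy of the solution can be kept, at a cost governed by the gain in energy.

**Lemma 6.** *Assume (A1). Let $0<\tau\le\|F\|$ and $\Lambda=\log(2\bar N\|F\|/\tau)$. Consider any sequence of $n_1$ subdivisions, presented one at a time and ending with $N\le\bar N$ elements. Let $u_0,\dots,u_{n_1}$ be the finite element solutions, and let $\mathcal E=a(u_{n_1}-u_0,u_{n_1}-u_0)$. A table with one affine function $\bar u_T$ for each leaf $T$ can be maintained so that*

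$$\|\bar u_T-u_n\|_{H^1(T)}\le\tau$$

*for all leaves at all times $n$. The total work is $O\big(\Lambda^{4d+6}(N+\mathcal E/\tau^2)\big)$, even if each entry written is charged $O(\Lambda)$ operations.*

*Proof:* We use the structure of Theorem 2 with $\varepsilon=\tau/(2\|F\|)$, so that $t=O(\Lambda)$ and $L=O(\Lambda^2)$. Let $\tilde u_n$ be the function it represents at time $n$. Then $\|J\tilde u_n-Ju_n\|\le\tau/2$.

*Measuring a change.* To each window we associate the forest of the elements from its coarsest level down to the finest level of its core. A forest has at most $2L$ levels. An element belonging to two forests is treated as two separate objects. For $T$ in a forest, let $E_T$ be the union of the leaves of $\mathcal D$ which lie in $T$ and whose levels are in the core.

By (9) and (2), the restriction of $\tilde u$ to $E_T$ is an affine function of $Y_T$. There is therefore a matrix $\Gamma_T$ such that changing $Y_T$ by $\Delta$ changes $J\tilde u$ by $(\Delta^T\Gamma_T\Delta)^{1/2}$ in the norm of $L^2(E_T)$. If $T$ has no children in the forest, then $\Gamma_T$ is zero or is given directly by (2). Otherwise

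$$\Gamma_T=\sum_{T'}(\Phi_{T'}^0)^T\,\Gamma_{T'}\,\Phi_{T'}^0 ,$$

where the sum is over the children and $\Phi^0_{T'}$ is the linear part of $\Phi_{T'}$. We store these matrices. Computing one of them takes $O(t^{3d+3})$ operations.

When a leaf $T^*$ of level $\ell$ is subdivided, only the windows containing $\ell$ or $\ell+1$ are affected. In their forests, we call an element *dirty* if, in the new mesh, it lies within distance $2t$ of an element of its own level which is $T^*$, a child of $T^*$, or an ancestor of $T^*$. There are $O(Lt^d)$ dirty elements. By Lemma 3, the parent of a dirty element is dirty if it belongs to the forest.

If $T$ is not dirty, then by Lemma 4(b) the index set of $Y_T$ and the map $\Phi_T$ are unchanged; any entries newly added to $Y_{\hat T}$ are not used by $\Phi_T$. The same holds for all descendants of $T$, since none of them is dirty. Thus $E_T$, $\Gamma_T$ and the map from $Y_T$ to $\tilde u|_{E_T}$ are unchanged. It suffices to recompute $\Gamma_T$ for the dirty elements, from fine to coarse.

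*The procedure.* Let $\tau_0=\tau/(4L)$. To *open* an element $T$, whose current state is known, means the following.

1. Store $\bar Y_T=Y_T$. If $T$ is a leaf of $\mathcal D$ in the core, write $\tilde u|_T$ in the table.
2. For each child $T'$ in the forest, compute $Y_{T'}$ by (9). Open $T'$ if it is dirty, or if $\Delta=Y_{T'}-\bar Y_{T'}$ satisfies $\Delta^T\Gamma_{T'}\Delta>\tau_0^2$.

At time zero we open all elements. After each subdivision we open the dirty roots, and thereby all dirty elements. One opening, without its recursive calls, takes $O(t^{2d+2})$ operations.

*Accuracy.* Let $n(T)$ be the last time at which $T$ was opened. The element has not been dirty since then. The test in step 2 therefore measures the actual change of $J\tilde u$ on $E_{T'}$ since time $n(T')$. For every child $T'$ of $T$, we have $n(T')\le n(T)$ and

$$\|J\tilde u_{n(T)}-J\tilde u_{n(T')}\|_{L^2(E_{T'})}\le\tau_0 .$$

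The state of a root $R$ changes only when $R$ is dirty, so $\tilde u_n=\tilde u_{n(R)}$ on $E_R$. Summing along the path from the root to a leaf $T$ of the core, we obtain $\|\bar u_T-\tilde u_n\|_{H^1(T)}\le2L\tau_0=\tau/2$. This gives the required accuracy.

*Work.* The setup, the updates and the dirty elements cost $O(NLt^{4d+3})=O(N\Lambda^{4d+5})$ operations in all. It remains to estimate the number $Q$ of openings, after time zero, of elements that are not dirty.

Let $\nu=O(\Lambda)$ be the number of powers $1,2,4,\dots$ not exceeding $n_1$. By a dyadic interval we mean an interval $\mathcal I=[i2^r,(i+1)2^r]\subset[0,n_1]$, with integers $i,r\ge0$. Let $\Delta_{\mathcal I}$ be the increment of $J\tilde u_n$ over $\mathcal I$, and let $E_T(\mathcal I)$ be the set $E_T$ at the left endpoint of $\mathcal I$. This set is taken to be empty if $T$ does not yet exist.

Suppose that $T$ is opened at time $n'$ without being dirty, and that it was previously opened at time $n''$. Then $E_T$ is constant on $[n'',n']$, and $J\tilde u$ changes by more than $\tau_0$ in $L^2(E_T)$ over this interval. As in the Rademacher–Menshov argument, we split $[n'',n']$ into at most $2\nu$ dyadic intervals and apply Schwarz' inequality. Different openings of $T$ use different dyadic intervals. Hence

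$$Q\tau_0^2\le2\nu\sum_{\mathcal I}\sum_T\|\Delta_{\mathcal I}\|_{L^2(E_T(\mathcal I))}^2\le4\nu L\sum_{\mathcal I}\|\Delta_{\mathcal I}\|^2 .$$

The second inequality holds because, at any one time, a leaf lies in exactly one core and thus in at most $2L$ of the sets $E_T$.

For $\mathcal I=[n,n']$ we have $\|\Delta_{\mathcal I}\|\le\|u_{n'}-u_n\|_1+\tau$. The spaces are nested and $a$ is symmetric, so the increments of $u_n$ are $a$-orthogonal. The energies of the increments over the dyadic intervals of one length therefore add up to at most $\mathcal E$. There are $\nu$ lengths and at most $2n_1$ intervals, and so

$$\sum_{\mathcal I}\|\Delta_{\mathcal I}\|^2\le2\nu\mathcal E/\alpha+4n_1\tau^2 .$$

It follows that $Q\le C\nu^2L^3(N+\mathcal E/\tau^2)$. These openings cost $O(\Lambda^{2d+10}(N+\mathcal E/\tau^2))$ operations, and $2d+10\le4d+6$. An opening writes at most one entry of the table, so the additional charge does not affect the bound. ∎

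To prove Theorem 3, we put $\kappa=(1-\theta)/2$ and work in phases with a threshold $\lambda$. The first threshold is the number $2^i\lambda_*$, $i\ge0$ an integer, which lies in $[\|F\|,2\|F\|)$. The threshold is halved after each phase, and the last phase has $\lambda=\lambda_*$.

At the start of a phase we set up the table of Lemma 6 with $\tau=\lambda\min(1/2,\kappa/C_\eta)$. We keep the indicators $\bar\eta_T$, computed from the table, in a heap. After each application of the refinement rule, we remove the subdivided elements from the heap and recompute the indicators of the leaves which touch a leaf whose entry has been written. This costs $O(\log\bar N)$ operations per entry. By (A3),

$$|\bar\eta_T-\eta_T(u_h)|\le\kappa\lambda\quad\text{for all leaves }T .$$

As long as $\bar\eta=\max\bar\eta_T$ is at least $(1-\kappa)\lambda$, we select a leaf $T$ at which this maximum is attained. Then

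$$\eta_T(u_h)\ge\bar\eta-\kappa\lambda\ge\theta(\bar\eta+\kappa\lambda),$$

and $\bar\eta+\kappa\lambda$ is an upper bound both for $\lambda$ and for all the exact indicators. The selection is thus admissible. When $\bar\eta<(1-\kappa)\lambda$, all exact indicators are at most $\lambda$ and the phase ends.

The energy $\mathcal E$ gained during a phase is at most $a(u-u_h,u-u_h)$, with $u_h$ the solution at its start. In the first phase, this is at most $\|F\|^2/\alpha\le\lambda^2/\alpha$. Every later phase starts with all indicators at most $2\lambda$, so $\mathcal E\le4C_\eta N\lambda^2$ by (A3). In both cases $\mathcal E/\tau^2=O(N)$.

Lemma 6 applies also to the intermediate meshes which occur while the refinement rule is carried out, since it requires no grading. Each phase therefore costs $O(N\log^{4d+6}(2\bar N\|F\|/\lambda_*))$ operations. There are $O(\log(2\|F\|/\lambda_*))$ phases, and the theorem follows. ∎

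**6. The Dependence on the Ellipticity.** In Theorem 1 we can take $t=O((\beta/\alpha)^2\log(1/\varepsilon))$, with a constant independent of $\alpha$ and $\beta$. The costs are then polynomial in $\beta/\alpha$. We end by showing that a polylogarithmic dependence is not to be expected.

We use the online matrix-vector conjecture of Henzinger, Krinninger, Nanongkai and Saranurak [14]. As shown there, it has the following consequence. For no $\gamma>0$ can an algorithm preprocess a Boolean $n\times n$ matrix $M$ in polynomial time and then compute the Boolean product $Mv$, for a given vector $v$, in time $O(n^{2-\gamma})$. Time refers here to a random access machine with words of logarithmic length. A related lower bound for graphs with small separators is given in [12].

**Theorem 4.** *Assume the online matrix-vector conjecture, and let $d=3$ and $\gamma>0$. Even on uniform meshes of the unit cube, no algorithm with polynomial setup time can perform updates and queries, with the accuracy of Theorem 1 or Theorem 2, in time $N^{1/3-\gamma}$ times a polynomial in $\log(\beta/(\alpha\varepsilon))$.*

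*Proof:* Let $m$ be a power of two with $n<m\le2n$. We use the Kuhn triangulation with mesh size $1/m$ and label its vertices by $\{0,\dots,m\}^3$. On each simplex, a partial derivative of an affine function is the difference quotient along one edge parallel to that axis. Given positive weights on these edges, we take them as the entries of a diagonal diffusion coefficient. The stiffness matrix is then $1/m$ times the weighted grid Laplacian with zero boundary values.

We add three such Laplacians. The matrix $\mathsf K_0$ has unit weights on the edges in the first coordinate direction, except in the plane $x_3=2$, where it has unit weights in the second direction instead. The matrix $\mathsf K_M$ has weight $M_{ij}$ on the edge from $(j,i,1)$ to $(j,i,2)$. All other weights of these two matrices vanish. The matrix $\mathsf K_1$ has unit weights on all grid edges. Put

$$\mathsf K=\mathsf K_0+\mu\mathsf K_M+\mu^2\mathsf K_1,\qquad \mu=m^{-10}.$$

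Then $\beta/\alpha=O(m^{20})$. The matrix $\mathsf K_0$ is a direct sum of one-dimensional Dirichlet Laplacians. Their inverse $G$ has all entries at least $1/m$ and norm at most $m^2$. Hence also $\|\mathsf K^{-1}\|\le m^2$.

Given $v$, we place the load $v_j/m$ at the vertex $(j,1,2)$, $1\le j\le n$. This takes $n$ updates. The second order resolvent identity shows that the value of $u_h$ at $(1,i,1)$ is

$$\mu\sum_jM_{ij}v_j\,G(1,j)\,G(i,1)+O(\mu^2m^7).$$

The first term is zero if $(Mv)_i=0$ and is at least $m^{-12}$ otherwise. The remainder is $O(m^{-13})$. For large $m$, the two cases are distinguished by one query with $\varepsilon$ a fixed negative power of $m$, since nodal values are bounded by a power of $m$ times the elementwise $H^1$ norm.

Thus $n$ updates and $n$ queries give $Mv$. Since $N=O(n^3)$, the total time would be $n^{2-3\gamma}$ times a power of $\log n$, contrary to the conjecture. ∎

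**REFERENCES**

[1] IVO BABUŠKA and WERNER C. RHEINBOLDT, *Error estimates for adaptive finite element computations,* SIAM J. Numer. Anal. 15 (1978), pp. 736–754.

[2] FOLKMAR BORNEMANN and HARRY YSERENTANT, *A basic norm equivalence for the theory of multilevel methods,* Numer. Math. 64 (1993), pp. 455–476.

[3] JAMES H. BRAMBLE, JOSEPH E. PASCIAK and JINCHAO XU, *Parallel multilevel preconditioners,* Math. Comp. 55 (1990), pp. 1–22.

[4] J. MANUEL CASCÓN, CHRISTIAN KREUZER, RICARDO H. NOCHETTO and KUNIBERT G. SIEBERT, *Quasi-optimal convergence rate for an adaptive finite element method,* SIAM J. Numer. Anal. 46 (2008), pp. 2524–2550.

[5] LONG CHEN, RICARDO H. NOCHETTO and JINCHAO XU, *Optimal multilevel methods for graded bisection grids,* Numer. Math. 120 (2012), pp. 1–34.

[6] KENNETH C. CHOU, ALAN S. WILLSKY and ALBERT BENVENISTE, *Multiscale recursive estimation, data fusion, and regularization,* IEEE Trans. Automat. Control 39 (1994), pp. 464–478.

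[7] WOLFGANG DAHMEN and ANGELA KUNOTH, *Multilevel preconditioning,* Numer. Math. 63 (1992), pp. 315–344.

[8] LARS DIENING, CHRISTIAN KREUZER and ROB STEVENSON, *Instance optimality of the adaptive maximum strategy,* Found. Comput. Math. 16 (2016), pp. 33–68.

[9] SALLY DONG, YIN TAT LEE and GUANGHAO YE, *A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path,* in: Proc. 53rd ACM Symposium on Theory of Computing, 2021.

[10] MAKSYMILIAN DRYJA and OLOF B. WIDLUND, *On the optimality of an additive iterative refinement method,* in: Proc. Fourth Copper Mountain Conference on Multigrid Methods, SIAM, Philadelphia, 1989.

[11] GREGOR GANTNER, ALEXANDER HABERL, DIRK PRAETORIUS and STEFAN SCHIMANKO, *Rate optimality of adaptive finite element methods with respect to overall computational costs,* Math. Comp. 90 (2021), pp. 2011–2040.

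[12] GRAMOZ GORANCI, MONIKA HENZINGER and PAN PENG, *Dynamic effective resistances and approximate Schur complement on separable graphs,* arXiv:1802.09111, 2018.

[13] FREDRIK HELLMAN and AXEL MÅLQVIST, *Numerical homogenization of elliptic PDEs with similar coefficients,* arXiv:1703.08857, 2017.

[14] MONIKA HENZINGER, SEBASTIAN KRINNINGER, DANUPON NANONGKAI and THATCHAPHOL SARANURAK, *Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture,* in: Proc. 47th ACM Symposium on Theory of Computing, 2015.

[15] CHARLES E. LEISERSON, SATISH RAO and SIVAN TOLEDO, *Efficient out-of-core algorithms for linear relaxation using blocking covers,* J. Comput. System Sci. 54 (1997), pp. 332–344.

[16] YUWEN LI, *Rate optimality of AFEM with maximum marking,* arXiv:2611.03387, 2026.

[17] STEVE McCORMICK and JIM THOMAS, *The fast adaptive composite grid (FAC) method for elliptic equations,* Math. Comp. 46 (1986), pp. 439–456.

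[18] VICTOR MINDEN, ANIL DAMLE, KENNETH L. HO and LEXING YING, *A technique for updating hierarchical skeletonization-based factorizations of integral operators,* Multiscale Model. Simul. 14 (2016), pp. 42–64.

[19] PETER OSWALD, *Multilevel Finite Element Approximation: Theory and Applications,* Teubner, Stuttgart, 1994.

[20] HOUMAN OWHADI, *Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games,* SIAM Rev. 59 (2017), pp. 99–149.

[21] ULRICH RÜDE, *Fully adaptive multigrid methods,* SIAM J. Numer. Anal. 30 (1993), pp. 230–248.

[22] PIOTR SANKOWSKI, *Subquadratic algorithm for dynamic shortest distances,* in: Computing and Combinatorics (COCOON 2005), Springer, Berlin, 2005.

[23] ROB STEVENSON, *The completion of locally refined simplicial partitions created by bisection,* Math. Comp. 77 (2008), pp. 227–241.

[24] OLOF B. WIDLUND, *Optimal iterative refinement methods,* in: Domain Decomposition Methods, T. F. Chan, R. Glowinski, J. Périaux and O. B. Widlund, eds., SIAM, Philadelphia, 1989.
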